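# ON THE DIFFERENTIABILITY IN NONCONVEX TWO-STAGE STOCHASTIC PROGRAMMING PROBLEMS: LIPSCHITZ DEFINABLE RECOURSE IS A DIFFERENCE OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

The classical gradient formula of two-stage stochastic programming rests on two hypotheses: the second stage is a convex problem, and its right-hand side has a density. Without them one often still knows that the data are semialgebraic. This property, however, can be lost when the expectation is taken.

We prove that every Lipschitz function definable in an o-minimal structure (for instance, every Lipschitz semialgebraic function) is a difference of two definable Lipschitz convex functions, with constants uniform in definable families. Such a decomposition survives expectation. We apply it to two-stage problems with definable data whose recourse is Lipschitz in the first-stage decision, with integrable value and Lipschitz constant. The distribution is otherwise arbitrary and no convexity is assumed. The objective is then a difference of convex functions, it has a second-order expansion almost everywhere, and almost every linear perturbation of it has finitely many Clarke stationary points. If the second-stage value is also locally Lipschitz in the right-hand side, the multiplier formula for the gradient holds outside countably many hypersurfaces.

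## 1. INTRODUCTION

The gradient of the expected recourse was studied by Kall [12] for linear problems and by Kaňková [13] for convex nonlinear ones. We keep the model of [13].

Let $X\subset E_n$, $Z_1\subset E_{s_1}$, $Z_2\subset E_{s_2}$ be non-empty sets, where $E_n$ is the Euclidean space, and let $U\subset E_r$ be non-empty and open. Let $\zeta=(\eta,\xi)$ be a random vector with values $z=(z_1,z_2)$ in $Z=Z_1\times Z_2$. Given real functions $f_i(x,z_1)$ and $h_i(u,z_2)$, $i=0,\dots,l$, write $h=(h_1,\dots,h_l)$, fix an open set $Y\supset h(U\times Z_2)$, and put

$$\bar\varphi(z_1,y)=\sup\{f_0(x,z_1):x\in X,\ f_i(x,z_1)\le y_i,\ i=1,\dots,l\},\tag{1}$$

$$\psi(u,z)=h_0(u,z_2)+\bar\varphi(z_1,h(u,z_2)),\tag{2}$$

$$F(u)=\mathsf E\,\psi(u,\zeta).\tag{3}$$

The first stage maximizes $F$. Suppose that (1) is a convex problem and that $h(u,\xi)$ has a density conditionally on $\eta$. Under Lipschitz, differentiability and integrability conditions it is shown in [13] that

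$$\nabla F(u)=\mathsf E\Big[\nabla_uh_0(u,\xi)+\sum_{i=1}^l v_i\,\nabla_uh_i(u,\xi)\Big],\tag{4}$$

where $v$ is a Kuhn–Tucker vector of (1) and the term with $h_0$ is read as $\nabla\mathsf Eh_0$. We ask what differential structure $F$ has when both the convexity and the density are absent.

For nonconvex problems the usual substitute for convexity is definability in an o-minimal structure. Lipschitz definable functions are semismooth [2] and have a stratified calculus [3]. In the semialgebraic case, almost all their linear perturbations have finitely many stationary points [6]. Their expectations are definable for special distributions, such as subanalytic densities with subanalytic integrands [5], but not in general. For general distributions, Bolte, Le and Pauwels [4] showed that conservative gradients pass under the expectation, which gives formulas like (4) almost everywhere. Tian and Royset [18] proved a law of large numbers in the Lipschitz seminorm. Both results are of first order.

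Being a difference of convex functions (d.c.) is a second-order property, and it passes to expectations if the Lipschitz constants of the two parts are integrable. It is known for compositions of d.c. functions [11], for continuous selections of finitely many functions with Lipschitz gradients, and for the value functions of copositive quadratic programs [16]. For other nonconvex recourse, Li and Cui [15] work with an implicit convex–concave structure. These results do not cover general semialgebraic functions, whose second derivatives may be unbounded on each smooth piece.

Our main result, Theorem 1, shows that Lipschitz continuity alone makes a definable function d.c., uniformly in parameters and with definable convex parts. We are not aware of an earlier proof, even for a single semialgebraic function. Theorem 2 gives the consequences for (3).

## 2. SOME AUXILIARY ASSERTIONS

This section is deterministic.

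**Definition 1.** An *o-minimal structure* is a sequence of Boolean algebras of subsets of $E_1,E_2,\dots$ which contains the semialgebraic sets, is closed under products and projections, and whose members in $E_1$ are finite unions of points and intervals. Its members, and the maps whose graphs are members, are called *definable*.

The semialgebraic sets form such a structure. A larger one contains the exponential function and all analytic functions restricted to compact cubes [7]. We fix one structure.

**Convention.** Up to the end of Lemma 6, all sets and functions may depend on a parameter $z$, which we suppress. They are definable jointly in their argument and in $z$. All bounds, Lipschitz constants and numbers of pieces are independent of $z$, and $C$ denotes such a constant. A set is *small* if it has empty interior for each $z$, and "a.e." means outside a small set. Partially defined functions are extended by zero.

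We use the following facts. For (O1)–(O4) see [7].

- **(O1)** Sets described by first-order formulas in definable sets are definable. This covers suprema, derivatives and distance functions. Definable sets are Borel and have small boundaries. Small sets have measure zero, and their closures and finite unions are small.
- **(O2)** A definable function is of class $C^2$ outside a closed small set.
- **(O3)** A definable family of non-empty sets has a definable selection.
- **(O4)** In a definable family of functions of one variable, each function is piecewise monotone, with a bounded number of pieces.
- **(O5)** A small subset of $E_d$ is covered by finitely many sets which, in suitable orthonormal coordinates $u=(u',t)$, are graphs $t=\gamma(u')$ of definable Lipschitz functions on $E_{d-1}$.

Fact (O5) follows from the decomposition of definable families into L-regular cells [14, Section 1]. Such a cell with empty interior lies in a Lipschitz graph, and the function is extended to the whole space by $\inf_a\{\gamma(a)+C\|u'-a\|\}$.

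Symmetric matrices are ordered as quadratic forms. For a rectangular matrix $P$, let $\|P\|$ be its operator norm and $|P|=(P^TP)^{1/2}$. The matrix square root is monotone [1, Chapter V], so

$$\|Pa\|\le\|Qa\|\ \text{ for all }a\quad\Longrightarrow\quad|P|\le|Q|.\tag{5}$$

We fix a finite $1/5$-net $\mathcal E$ of the unit sphere of $E_d$. Then

$$\max_{e\in\mathcal E}|e^THe|>\tfrac12\|H\|\quad\text{for every symmetric }H\ne0.\tag{6}$$

**Definition 2.** Let $\mathcal C_d$ be the class of convex Lipschitz functions on $E_d$, subject to the Convention. We consider two assertions.

- **A(d).** For every Lipschitz $f:E_d\to E_1$ there is $\Phi\in\mathcal C_d$ such that $\Phi+f$ and $\Phi-f$ are convex.
- **B(d).** For every bounded map $G:E_d\to E_m$ there is $\Phi\in\mathcal C_d$ such that $|DG|\le D^2\Phi$ a.e.

Both are trivial for $d=0$, and we prove them together by induction. The idea is to split a Hessian into a semidefinite matrix of rank one and a Schur complement. The latter is controlled by functions of $d-1$ variables. From now on $d\ge1$.

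The first two lemmas deal with the points where a function is not smooth. An affine function *supports* $f$ at $u$ if it is at most $f$ on all of $E_d$ and equals $f$ at $u$.

**Lemma 1.** Let A($d-1$) hold, let $f$ be Lipschitz on $E_d$ and let $N$ be small. Then there is $\Gamma\in\mathcal C_d$ such that, at every point of $N$, the function $\Gamma$ is not differentiable and $f+\Gamma$ has an affine support.

**Proof.** Let $L\ge1$ be a Lipschitz constant of $f$. Take one of the graphs $S=\{t=\gamma(u')\}$ given by (O5), and put $f_S(u')=f(u',\gamma(u'))$. By A($d-1$) there is $\Psi\in\mathcal C_{d-1}$ for which $\Psi\pm\gamma$ and $\Psi+f_S$ are convex. The function

$$\Gamma_S(u',t)=L|t-\gamma(u')|+(L+1)\Psi(u')$$

belongs to $\mathcal C_d$, because $|t-\gamma|+\Psi=\max\{t+\Psi-\gamma,\,-t+\Psi+\gamma\}$. It is not differentiable at any point of $S$. Moreover,

$$f(u',t)+\Gamma_S(u',t)\ge f_S(u')+(L+1)\Psi(u'),$$

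with equality on $S$. The right-hand side is convex, so $f+\Gamma_S$ has an affine support at each point of $S$. Both properties persist when a convex function is added to $\Gamma_S$. Hence $\Gamma=\sum_S\Gamma_S$ works. □

**Lemma 2.** Let A($d-1$) hold. If $f$ is Lipschitz on $E_d$ and locally convex on an open set $O$, then $f=\Theta-\Gamma$ on $O$ for some $\Theta,\Gamma\in\mathcal C_d$.

**Proof.** For parameters with $O=\emptyset$ take $\Theta=\Gamma=0$. Otherwise apply Lemma 1 to the boundary of $O$ and put $T=f+\Gamma$.

Let $u\in O$. There is an affine $\ell$ with $\ell(u)=T(u)$ and $\ell\le T$ near $u$. We show that $\ell\le T$ everywhere. Fix a direction $a$ and put $\tau(s)=(T-\ell)(u+sa)$. Let $s_0\in(0,\infty]$ be the first time at which the ray leaves $O$. Up to $s_0$ the function $\tau$ is convex, with $\tau(0)=0$ and $\tau\ge0$ near $0$. So $\tau\ge0$ up to $s_0$.

If $s_0<\infty$, then $\tau$ has an affine support at $s_0$. Its slope is at least $(\tau(s_0)-\tau(0))/s_0\ge0$. Hence $\tau\ge0$ beyond $s_0$ too.

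Let $\Theta$ be the supremum of all affine minorants of $T$. It is definable and convex, and it equals $T$ on $O$. It is Lipschitz because the slopes of these minorants are bounded by the Lipschitz constant of $T$. □

The next lemma lowers the dimension. Choosing a section on which a derivative is nearly maximal is a device from the proof of the Yomdin–Gromov parametrization lemma [10], [17]. Here we maximize a volume, so as to control all directions at once.

**Lemma 3.** Let B($d-1$) hold. Let $e$ be a unit vector, and let $g:E_d\to E_1$ and $G:E_d\to E_m$ be bounded. Suppose that on an open set $O$ both are of class $C^1$, $\partial_eg\ne0$ and $\|\partial_eG\|\le2|\partial_eg|$. Put

$$R=DG-\frac{(\partial_eG)(\nabla g)^T}{\partial_eg}.\tag{7}$$

Then $|R|\le D^2\Psi$ a.e. on $O$ for some $\Psi\in\mathcal C_d$.

**Proof.** Since $Re=0$, the case $d=1$ is trivial. Let $d\ge2$. Take coordinates $u=(u',t)$ with $e$ as the last basis vector, and let $O'$ be the projection of $O$ to $E_{d-1}$. The $j$-th row of $R$ is $(\rho_j,0)$, where

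$$\rho_j=\nabla_{u'}G_j-\alpha_j\nabla_{u'}g,\qquad\alpha_j=\partial_eG_j/\partial_eg,\qquad|\alpha_j|\le2.$$

A *section* is a definable map $\sigma(u')=(u',\theta(u'))$ with values in $O$. In the chain rule the terms containing $\nabla\theta$ cancel, so a.e. on the domain of $\sigma$

$$\rho_j\circ\sigma=\nabla(G_j\circ\sigma)-(\alpha_j\circ\sigma)\,\nabla(g\circ\sigma).\tag{8}$$

In particular, no bound on $\nabla\theta$ is needed.

First we show that $V_j(u')=\{\rho_j(u',t):(u',t)\in O\}$ is a bounded set for a.e. $u'\in O'$. (This bound may depend on $u'$ and $z$.) Otherwise, for some fixed $z$, it is unbounded for all $u'$ in a cube $Q$. By (O3) there is a definable family of sections $\sigma_s$, $s>0$, with $\|\rho_j\circ\sigma_s\|\ge s$ on $Q$. The functions $G_j\circ\sigma_s$ and $g\circ\sigma_s$ are bounded uniformly in $s$. By (O4) on coordinate lines and Fubini's theorem, the integrals over $Q$ of the norms of their gradients are bounded uniformly in $s$. This contradicts (8) for large $s$.

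Now let $V_j(u')$ be bounded, and let $k\le d-1$ be the dimension of its span. Choose $k$ of its vectors spanning a parallelepiped of at least half the supremal $k$-volume. By Cramer's rule, every vector of $V_j(u')$ is a combination of them with coefficients in $[-2,2]$. By (O3) the choice can be made by sections $\sigma_{j1},\dots,\sigma_{j,d-1}$, the superfluous ones being arbitrary.

Let $\tilde G$ be the bounded map on $E_{d-1}$ whose components are all the functions $G_j\circ\sigma_{ji}$ and $g\circ\sigma_{ji}$. By (8),

$$\|R(u)a\|\le C\|D\tilde G(u')a'\|\quad\text{for all }a=(a',a_d),$$

whenever $u\in O$ and $u'$ lies outside a small set. By B($d-1$) there is $\tilde\Psi\in\mathcal C_{d-1}$ with $|D\tilde G|\le D^2\tilde\Psi$ a.e. By (5), the function $\Psi(u)=C\tilde\Psi(u')$ has the required property. □

**Lemma 4.** A($d-1$) and B($d-1$) imply A($d$).

**Proof.** Let $f$ be Lipschitz. Let $H=D^2f$ on the complement of a closed small set given by (O2). By (6), the points of this complement with $H\ne0$ are covered by the open sets

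$$O_{e,\pm}=\{\pm e^THe>\tfrac12\|H\|\},\qquad e\in\mathcal E.$$

Fix one of them and apply Lemma 3 with $G=\nabla f$ and $g=\partial_ef$. The matrix

$$R=H-\frac{(He)(He)^T}{e^THe}$$

is symmetric, and a.e. on $O_{e,\pm}$

$$\pm H\ge\pm R\ge-|R|\ge-D^2\Psi.$$

So, after a closed small set is removed, $\Psi\pm f$ is locally convex on $O_{e,\pm}$. By Lemma 2 it equals $\Theta-\Gamma$ there. Consequently both $H$ and $-H$ are at most $D^2(\Psi+\Theta+\Gamma)$ a.e. on $O_{e,\pm}$.

Summing over $e$ and the two signs, we obtain $\Phi_0\in\mathcal C_d$ with $-D^2\Phi_0\le H\le D^2\Phi_0$ a.e. on $E_d$. Thus $\Phi_0+f$ and $\Phi_0-f$ are locally convex on a dense open set. Lemma 2 gives $\Phi_0\pm f+\Gamma_\pm=\Theta_\pm$ on that set, and by continuity everywhere. Take $\Phi=\Phi_0+\Gamma_++\Gamma_-$. □

It remains to obtain B($d$). We begin with a scalar version.

**Lemma 5.** Let A($d$) hold. For every bounded $g:E_d\to E_1$ there is $\Phi\in\mathcal C_d$ with $\|\nabla g\|\le\|D^2\Phi\|$ a.e.

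**Proof.** Call a non-negative function *dominated* if it is at most $\|D^2\Phi\|$ a.e. for some $\Phi\in\mathcal C_d$. Sums and constant multiples of dominated functions are dominated. By A($d$), so is $\|D^2f\|$ for every Lipschitz $f$. We need two observations.

(i) *For every bounded $k$ there is a non-empty closed small set $N$ outside which $k$ is $C^2$ and $w\|\nabla k\|\le C$, where $w=\operatorname{dist}(\cdot,N)$.*

Indeed, let $N$ contain the origin, the set from (O2) and the boundaries of the sets $\{\partial_i^2k>0\}$. For $u\notin N$, the function $s\mapsto k(u+se_i)$ is convex or concave on $(-w(u),w(u))$. Hence $|\partial_ik(u)|\le2\sup|k|/w(u)$. The estimate remains valid if $N$ is enlarged.

(ii) *Let $w$ be the distance to a non-empty closed small set $N$. Let $k$ be bounded and locally Lipschitz outside $N$, with $w\|\nabla k\|\le C$ a.e. Then $wk$ is Lipschitz and $w\|\nabla k\|^2$ is dominated.*

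Indeed, $wk$ and $wk^2$ have bounded gradients outside $N$ and are at most $Cw$ in absolute value. So they are Lipschitz on $E_d$. The second claim follows from the identity

$$2w\,\nabla k(\nabla k)^T=D^2(wk^2)-2k\,D^2(wk)+k^2D^2w\quad\text{a.e.}$$

Now choose $N$ and $w$ for $g$ by (i). Put $\rho=\|\nabla g\|$ and $V=w\nabla g$, so that $\|V\|=w\rho\le C$. Almost everywhere $\|\nabla w\|=1$ and

$$\nabla w(\nabla g)^T=D^2(wg)-gD^2w-DV.$$

Hence $\rho\le\beta+\|DV\|$, where $\beta=\|D^2(wg)-gD^2w\|$ is dominated.

The map $k=V/\|V\|^{1/2}$, with $k=0$ where $V=0$, is bounded and satisfies $V=\|k\|k$. Therefore

$$\|DV\|\le2\sqrt{w\rho}\,\|Dk\|\le\tfrac12\rho+2w\|Dk\|^2,$$

and so

$$\rho\le2\beta+4w\|Dk\|^2\quad\text{a.e.}\tag{9}$$

Choose $N_1\supset N$ by (i) for all components of $k$. Put $w_1=\operatorname{dist}(\cdot,N_1)$ and $\kappa=w_1/w\in[0,1]$. We have $w\nabla\kappa=\nabla w_1-\kappa\nabla w$ a.e. By (ii), both $w_1\|Dk\|^2$ and $w\|\nabla\kappa\|^2$ are dominated.

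Where $\kappa\ge1/2$, inequality (9) gives $\rho\le2\beta+8w_1\|Dk\|^2$ a.e. Where $\kappa<1/2$, we have $w\|\nabla\kappa\|^2\ge1/(4w)\ge\rho/(4C)$ a.e. Thus $\rho$ is dominated. □

**Lemma 6.** A($d$) and B($d-1$) imply B($d$).

**Proof.** Let $G$ be bounded. Lemma 5, applied to its components, gives $\Phi\in\mathcal C_d$ such that $H=D^2\Phi$ satisfies $\|DG\|\le\|H\|$ a.e. Remove a closed small set so that this inequality holds, $G$ is $C^1$ and $\Phi$ is $C^2$. Where $H=0$ we have $DG=0$. By (6) it suffices to treat each set $O_e=\{e^THe>\frac12\|H\|\}$ and add the resulting convex functions.

Apply Lemma 3 on $O_e$ with $g=\partial_e\Phi$, obtaining $R$ and $\Psi$. At a point of $O_e$ put

$$\mu=e^THe,\qquad\nu=He/\mu,\qquad M=|R|+\mu ee^T,\qquad J=I+e(\nu-e)^T.$$

Since $\langle\nu,e\rangle=1$ and $\|\nu\|\le2$, we have $J^{-1}=I-e(\nu-e)^T$ and $\|J^{-1}\|\le3$. Since $|R|e=0$,

$$MJa=|R|a+\mu\langle\nu,a\rangle e,$$

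and the two summands are orthogonal. By (7),

$$\|DG\,a\|\le\|Ra\|+2\mu|\langle\nu,a\rangle|\le3\|MJa\|.$$

So the positive semidefinite matrix $P=(J^{-1})^T|DG|J^{-1}$ satisfies $\|Pb\|\le9\|Mb\|$ for all $b$. By (5), $P\le9M$, that is,

$$|DG|\le9J^TMJ=9\big(|R|+\mu\nu\nu^T\big).$$

The Cauchy–Schwarz inequality for $H\ge0$ gives $\mu\nu\nu^T\le H$. Hence $|DG|\le9D^2(\Psi+\Phi)$ a.e. on $O_e$. □

The last lemma does not involve definability. Its proof is a version of the covering argument of Ewald, Larman and Rogers [8], which was adapted to d.c. functions in [9]. We include it because we need the dependence on $L$. Integrals of counting functions are understood as upper integrals.

**Lemma 7.** Let $\Phi_1,\Phi_2$ be convex functions on $E_d$ with Lipschitz constant $L>0$. Let $\mathcal N(c)$ be the number of points $u$ with $c\in\partial\Phi_1(u)-\partial\Phi_2(u)$. Then $\int\mathcal N(c)\,dc\le C_dL^d$, where $C_d$ depends only on $d$.

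**Proof.** Put $\Phi_3(u)=L(1+\|u\|^2)^{1/2}$ and $\Psi=\Phi_1+\Phi_2+\Phi_3$, and let $\Psi^*$ be the conjugate function. The convex function

$$\Delta_u(p)=\Psi(u)+\Psi^*(p)-\langle u,p\rangle$$

is non-negative and vanishes on $\partial\Psi(u)$.

Fix $\varepsilon>0$. The set $K_u=\{\Delta_u\le\varepsilon\}$ is compact, convex and contained in the ball of radius $3L$. It has interior points, since strict convexity of $\Psi$ gives $\partial\Psi(u)\subset\operatorname{int}\operatorname{dom}\Psi^*$. By John's theorem there are a point $b_u$ and an ellipsoid $B_u$ centred at $0$ with

$$b_u+B_u\subset K_u\subset b_u+dB_u.$$

Choose a maximal set $W\subset E_d$ for which the ellipsoids $b_w+\frac12B_w$, $w\in W$, are disjoint. It is countable, and $\sum_W\operatorname{vol}B_w\le C_d'L^d$.

Given $u$, there are $w\in W$ and a point $p\in(b_u+\frac12B_u)\cap(b_w+\frac12B_w)$. Consider the affine function $A(s)=\Psi(w)-\Psi(u)-\langle s,w-u\rangle$, which equals $\Delta_w-\Delta_u$ on $K_u$. It satisfies $A\ge-\varepsilon$ on $K_u$ and $A(p)\le\varepsilon$. For $s\in K_u$, the point $p-(s-p)/(2d+1)$ also lies in $K_u$. Hence $A(s)\le\lambda\varepsilon$ with $\lambda=4d+3$.

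Take any $p_i\in\partial\Phi_i(u)$, $i=1,2,3$. Then $A(p_1+p_2+p_3)$ is the sum of the non-negative numbers

$$\beta_i=\Phi_i(w)-\Phi_i(u)-\langle p_i,w-u\rangle,$$

so each $\beta_i\le\lambda\varepsilon$. Fix $q_i\in\partial\Phi_i(w)$, depending only on $w$, and put $q=q_1+q_2+q_3$. The vector $p_i$ is a $\beta_i$-subgradient of $\Phi_i$ at $w$, whence $\Delta_w(q+p_i-q_i)\le\lambda\varepsilon$. As $\Delta_w(q)=0$, both $q$ and $q+(p_i-q_i)/\lambda$ belong to $K_w$. Therefore

$$p_1-p_2\in Q_w:=q_1-q_2+4d\lambda B_w.$$

Finally, $\beta_3\le\lambda\varepsilon$ and the strict convexity of $\Phi_3$ force $w\to u$ as $\varepsilon\to0$. So finitely many distinct points $u$ receive distinct points $w$ when $\varepsilon$ is small. Along a sequence $\varepsilon\to0$ we get

$$\mathcal N(c)\le\liminf\sum_{w\in W}\mathbf 1_{Q_w}(c),$$

and Fatou's lemma completes the proof. □

## 3. MAIN RESULTS

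We now write the parameter explicitly.

**Theorem 1.** Let $U\subset E_r$ and $Z$ be non-empty definable sets, and let $f:U\times Z\to E_1$ be definable. Suppose that each $f(\cdot,z)$ is Lipschitz on $U$, with least constant $L(z)$. Then there are a constant $C$ and definable functions $\Theta,\Phi:E_r\times Z\to E_1$ such that

$$f=\Theta-\Phi\quad\text{on }U\times Z,$$

and, for every $z$, the functions $\Theta(\cdot,z)$ and $\Phi(\cdot,z)$ are convex and Lipschitz with constant $CL(z)$.

In particular, a definable function on an open set is locally d.c. if and only if it is locally Lipschitz.

**Proof.** By Lemmas 4 and 6 and induction, A($d$) and B($d$) hold for all $d$. The function $L$ is definable, and so is the extension

$$\tilde f(u,z)=\inf_{a\in U}\{f(a,z)+L(z)\|u-a\|\},\qquad u\in E_r.$$

Apply A($r$) to the family $\tilde f(\cdot,z)/L(z)$, taken to be zero when $L(z)=0$. Multiply the resulting convex function by $L(z)$ and call the product $\Phi$. Put $\Theta=\Phi+\tilde f$.

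For the last assertion, apply this on balls, and recall that finite convex functions are locally Lipschitz. □

**Remark.** If $f$ is semialgebraic, then so are $\Theta$ and $\Phi$. All Lipschitz functions on $E_r$ whose graphs are described by a given number of polynomials of given degree form one definable family. So for these functions $C$ depends only on $r$ and on these two numbers.

We return to the problem (1)–(3). Below, $\partial$ denotes Clarke's generalized gradient. A *d.c. hypersurface* is the graph, in suitable coordinates, of a difference of two convex functions of $r-1$ variables.

**Theorem 2.** Let the distribution of $\zeta$ be arbitrary. Suppose that

1) the sets $X,U,Y,Z_1,Z_2$ and the functions $f_i,h_i$ are definable in one o-minimal structure,

2) for every $z\in Z$ the function $\psi(\cdot,z)$ is finite and Lipschitz on $U$, with least constant $L(z)$,

3) $\mathsf EL(\zeta)<\infty$, and $\mathsf E|\psi(u_0,\zeta)|<\infty$ for some $u_0\in U$.

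Then the following hold, with a constant $C$ which does not depend on the distribution.

a) $F$ is the restriction to $U$ of a difference of two convex functions on $E_r$ with Lipschitz constant $C\,\mathsf EL(\zeta)$. They are the expectations of two definable convex integrands which do not depend on the distribution.

b) For almost every $u\in U$ there is a symmetric matrix $Q(u)$ with

$$F(u+a)=F(u)+\langle\nabla F(u),a\rangle+\tfrac12\langle Q(u)a,a\rangle+o(\|a\|^2).$$

c) For almost every $c\in E_r$, the function $F(u)-\langle c,u\rangle$ has finitely many Clarke stationary points in $U$. More precisely,

$$\int_{E_r}\#\{u\in U:c\in\partial F(u)\}\,dc\le C\,(\mathsf EL(\zeta))^r.\tag{10}$$

Suppose in addition that

4) $\bar\varphi(z_1,\cdot)$ is finite and locally Lipschitz on $Y$ for every $z_1\in Z_1$.

Then:

d) For every $u\in U$ outside a countable union of d.c. hypersurfaces, $F$ is strictly differentiable at $u$, the functions $h_i(\cdot,\xi)$ are almost surely differentiable at $u$, and (4) holds for every choice of $v\in\partial_y\bar\varphi(\eta,h(u,\xi))$.

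**Proof.** By (O1), $\psi$ is definable. Write $\psi=\Theta-\Phi$ by Theorem 1. Subtracting $\Phi(0,z)$ from both parts, we may assume $\Phi(0,z)=0$. Both parts are Borel functions, and by 3) they are integrable for every $u$. Taking expectations gives a).

A finite convex function has a second-order expansion almost everywhere by Alexandrov's theorem, which gives b). Since $\partial F\subset\partial\mathsf E\Theta-\partial\mathsf E\Phi$ on $U$, Lemma 7 gives c).

To prove d), let $N_z$ be the set of $u\in U$ at which $\psi(\cdot,z)$ or some $h_i(\cdot,z_2)$ is not differentiable, or at which

$$\nabla_u\psi(u,z)=\nabla_uh_0(u,z_2)+\sum_{i=1}^lv_i\nabla_uh_i(u,z_2)\tag{11}$$

fails for some $v\in\partial_y\bar\varphi(z_1,h(u,z_2))$. These sets form a definable family. We show that they are small.

Fix $z$. By the projection formula of [3], $Y$ splits into finitely many definable $C^1$ manifolds with the following property. On each of them $\bar\varphi(z_1,\cdot)$ is $C^1$, and every generalized gradient agrees on tangent vectors with the derivative of this restriction. By (O1) and (O2), a.e. $u$ has a neighbourhood on which all $h_i(\cdot,z_2)$ are $C^1$ and which $h(\cdot,z_2)$ maps into one of these manifolds. There the chain rule gives (11).

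Lemma 1 with $f=0$ now yields a definable family of uniformly Lipschitz convex functions $\Gamma(\cdot,z)$, not differentiable at any point of $N_z$. Normalize it by $\Gamma(0,z)=0$ and put

$$\Lambda(u)=\mathsf E\,[\Theta(u,\zeta)+\Phi(u,\zeta)+\Gamma(u,\zeta)].$$

This is a finite convex function. By Zajíček's theorem [19], such a function is differentiable outside countably many d.c. hypersurfaces.

Let $u\in U$ be a point of differentiability of $\Lambda$. Then the convex functions $\mathsf E\Theta$, $\mathsf E\Phi$, $\mathsf E\Gamma$ are differentiable at $u$, and hence strictly differentiable there. So $F$ is strictly differentiable at $u$.

The difference between the right and the left $j$-th partial derivative of $\Gamma(\cdot,\zeta)$ at $u$ is non-negative. By dominated convergence its expectation is zero. Thus $\Gamma(\cdot,\zeta)$ almost surely has all partial derivatives at $u$ and, being convex, is differentiable there. Therefore $u\notin N_\zeta$ almost surely. Dominated convergence with the majorant $L(\zeta)$ gives $\nabla F(u)=\mathsf E\nabla_u\psi(u,\zeta)$, and (11) turns this into (4). □

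**Remark.** Empirical distributions are admissible in Theorem 2. So if $L$ is bounded, (10) bounds the number of stationary points of a sample average approximation, integrated over $c$, independently of the sample and of its size.

The Lipschitz assumptions can be checked as in [13]. Assumptions 2)–5) of the theorem there make $\bar\varphi(z_1,\cdot)$ and $h(\cdot,z_2)$ uniformly Lipschitz, by Lemma 2 of that paper. If $h_0(\cdot,z_2)$ has an integrable Lipschitz constant, our assumptions 2), 4) and the first part of 3) follow.

For a convex second stage, $\partial_y\bar\varphi$ is the set of Kuhn–Tucker vectors [13, Lemma 4]. The following standard argument shows that $v$ in (4) can be taken to be a multiplier in the nonconvex case too.

**Lemma 8.** Let $X$ be compact and convex, let the functions $f_i(\cdot,z_1)$ be continuously differentiable on $E_n$, and let assumption 4) hold. For every $z_1\in Z_1$ and $y\in Y$ there are $v\in\partial_y\bar\varphi(z_1,y)$ and an optimal solution $x$ of (1) such that $v\ge0$, $v_i[y_i-f_i(x,z_1)]=0$ for all $i$, and

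$$\Big\langle\nabla_xf_0(x,z_1)-\sum_{i=1}^lv_i\nabla_xf_i(x,z_1),\ x'-x\Big\rangle\le0\quad\text{for all }x'\in X.$$

**Proof.** Omit $z_1$ and write $f=(f_1,\dots,f_l)$. First let $v=\nabla\bar\varphi(y)$ exist, and let $x$ be optimal. Monotonicity of $\bar\varphi$ gives $v\ge0$. A slight decrease of an inactive $y_i$ does not change $\bar\varphi$, so $v_i=0$ for such $i$. For $x'\in X$ near $x$,

$$f_0(x')\le\bar\varphi\big(y+f(x')-f(x)\big),$$

with equality at $x'=x$. Differentiation gives the stated inequality.

For general $y$, take points of differentiability tending to $y$, and pass to a subsequence along which the gradients and the optimal solutions converge. □

We end with two examples, both with $r=l=n=1$ and $X=[-1,1]$.

**Example 1 (the d.c. property cannot be strengthened).** Take $U=Z_2=(0,1)$, $Y=(-1,1)$, $Z_1=\{-1,1\}$ and

$$f_0=x+z_1|x|,\qquad f_1=x,\qquad h_1=u-z_2,\qquad h_0=z_2-u.$$

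Then $F(u)=\mathsf E\,\eta|u-\xi|$. As the distribution varies, $\frac12F''$ runs through all signed measures on $(0,1)$ of total variation at most one. So, up to a positive factor and an affine term, this one semialgebraic model produces every difference of two Lipschitz convex functions on $(0,1)$. In particular, $F$ may be nondifferentiable on a dense set, and then it is not definable in any o-minimal structure.

**Example 2 (smoothness cannot replace definability).** Take $U=Y=(-1/e,1/e)$, $h_1=u$, $h_0=0$ and the $C^\infty$ functions

$$f_1(x)=\operatorname{sgn}(x)\,e^{-1/|x|},\qquad f_0(x)=f_1(x)\big(2+\sin(1/|x|)\big),$$

both equal to $0$ at $0$. Then $F(u)=u(2-\sin\log|u|)$. This function is Lipschitz, so assumptions 2)–4) hold. It has no one-sided derivative at $0$, so it is not d.c.

## 4. CONCLUSION

A definable function is locally d.c. exactly when it is locally Lipschitz, and the decomposition of Lipschitz functions is uniform in definable families. Hence the expectation of a definable Lipschitz recourse is d.c. under every distribution satisfying the integrability conditions. It inherits second-order differentiability almost everywhere and generic finiteness of stationary points.

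Theorem 2 does not contain the theorem of [13], which needs no definability and gives (4) at every interior point. It removes the convexity and the density assumed there, and Example 1 shows that an exceptional set is then unavoidable. We have not estimated the constant $C$ or the cost of computing the convex parts. Both would be needed before the decomposition could be used in numerical methods.
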